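# Degeneracy Costs $T^{1/6}$: Dynamic Pricing versus Optimal Auctions in Network Revenue Management with Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price-based Network Revenue Management (NRM) with $T$ IID customers who may substitute between products. Regret is measured against the optimal dominant-strategy auction among the same customers. For independent demands, Jiang, Ma and Zhang proved $O(\log^2T)$ regret without non-degeneracy. With substitution, the best bound we know of without non-degeneracy is $O(\sqrt T)$.

We show that the worst-case order is $\Theta(T^{1/6})$ for smooth demand with strongly concave revenue, a class that includes logit demand. A policy that changes prices $O(\log T)$ times attains this rate. We give an explicit condition under which no policy does better, and another under which regret falls to $O(\log^2T)$. On a two-leg airline network, the optimal Bayesian mechanism earns a further $\Omega(\sqrt T)$. The proofs use a smoothed dual certificate that bounds all auctions at once, and an auction that steers total sales by blurring prices.

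## 1. Introduction

In price-based NRM, a seller holds limited resources and offers products made from them to $T$ customers, one at a time. Each customer sees the current prices and buys her favorite product, or nothing. The seller knows the distribution of customer values and maximizes expected revenue.

A seller who could gather all $T$ customers at once would run an auction instead. The optimal auction is therefore a natural hindsight benchmark for pricing. Jiang, Ma and Zhang (2022) showed that dynamic pricing comes within $O(\log^2T)$ of it, even when the fluid relaxation is degenerate.

Their argument passes through the virtual values of Myerson (1981), so it requires *independent demands*: each customer considers one product only. Once customers compare products, their private information is multi-dimensional and this reduction is unavailable. It has remained unclear whether degeneracy is then still harmless.

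> **Our contribution.** Under substitution and degeneracy, the worst-case revenue gap between dynamic pricing and the optimal dominant-strategy auction has order exactly $T^{1/6}$.

Three lines of work lead up to this result.

**Pricing against the fluid relaxation.** Gallego and van Ryzin (1997) obtain $O(\sqrt T)$ loss for general demand, and Jasin (2014) obtains $O(\log T)$ under non-degeneracy. The fluid value also bounds auctions, so these guarantees carry over to our benchmark. Under degeneracy, however, the fluid value can exceed the revenue of every auction by order $\sqrt T$.

**Degeneracy with independent demands.** Bumpensanti and Wang (2020) handle discrete rewards. Besbes et al. (2022), Jiang et al. (2022) and Chen and Wang (2025) handle continuous ones. Zhang (2026a) proves that $\log^2T$ is tight for accept/reject decisions. Polynomial regret arises in Besbes et al. (2022) and Zhang (2026b) when little probability lies near an acceptance threshold. Our rate has a different cause, and it occurs even for uniform values.

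**Posted prices against auctions.** Chawla et al. (2010) give constant-factor guarantees for unit-demand buyers. Alaei (2014) loses a fraction $O(1/\sqrt k)$ of an ex-ante relaxation with $k$ units per item. In our scaling this is again $O(\sqrt T)$.

### 1.1 Tight Regret for NRM with Substitution

Let $V^{\rm price}$ and $V^{\rm auc}$ be the optimal revenues of pricing policies and of auctions. We define an explicit number $\bar V$, the fluid value plus a Gaussian correction of order $\sqrt T$.

Our first result (**Section 3**) holds however degenerate the fluid relaxation is:
$$V^{\rm price}=\bar V+O(\log^2T),\qquad V^{\rm auc}\le\bar V+O(T^{1/6}).$$
For *rigid* instances, which include independent demands, the regret is $O(\log^2T)$.

Our second result (**Section 4**) is the matching bound $V^{\rm auc}\ge\bar V+\Omega(T^{1/6})$ for every *flexible* instance. Under logit demand, an instance is flexible whenever the products' bid prices are non-unique and the price constraints leave some direction free.

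We also analyze a two-leg network with unrestricted prices, in which a local passenger may buy a connecting ticket and skip the second leg. The optimal revenues there are:

| Selling format | Optimal revenue |
|---|---|
| Dynamic pricing | $9T/32-\sqrt{T/(80\pi)}+O(\log^2T)$ |
| Dominant-strategy mechanisms, with or without lotteries | $9T/32-\sqrt{T/(80\pi)}+\Theta(T^{1/6})$ |
| Bayesian incentive compatible mechanisms | at least $9T/32-O(\log^2T)$ |

### 1.2 Further Related Work

Wang and Wang (2022) and Li et al. (2026) obtain constant regret against the optimal *online* policy, for pricing and for logit assortments respectively. Li et al. use a Gaussian-smoothed benchmark, and our $\bar V$ is of the same kind. They also show that the informed benchmark of Vera et al. (2021) can be loose by $\Omega(\sqrt T)$. Our comparison with the optimal policy is only a step toward the comparison with auctions.

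Ma (2019) studies auctions in which each buyer faces an assortment determined by the other buyers, and shows that optimal ones need not be Myersonian. Yao (2017) separates Bayesian from dominant-strategy revenue with two items. In the model of arXiv:2612.20462, that separation vanishes as buyers are added to a fixed supply. Here supply grows with the market, and the separation grows too. Our example is an instance of hidden-city ticketing (Wang and Ye 2016).

## 2. Problem Formulation and Our Approach

There are $m$ resources and $n$ products. A sale of product $j$ consumes column $j$ of a matrix $A\ge0$. Capacities are
$$C=\rho T+b\sqrt T,$$
for fixed $\rho\in\mathbb R^m_{>0}$ and $b\in\mathbb R^m$. The second term allows square-root safety stock.

Customer $t$ has a value vector $\theta_t\in\mathbb R^n$, drawn IID from a known distribution. At prices $p$ she picks the option $j\in\{0,\dots,n\}$ maximizing $\theta_{t,j}-p_j$. Option $0$ is no purchase and has value and price zero. Ties go to the smallest index. Write $X(p,\theta_t)\in\{0,e_1,\dots,e_n\}$ for her purchase, and set
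$$q(p)=\mathbb E\,X(p,\theta),\qquad R(p)=p\cdot q(p)\quad(\text{with }\infty\cdot0=0).$$
Prices must lie in a given set $\mathcal P\subseteq[0,\infty]^n$. It contains $(\infty,\dots,\infty)$, which *closes* the sale.

An **auction** offers each customer $t$ a vector $p_t\in\mathcal P$ that depends only on the other customers' values $\theta_{-t}$ and an independent random seed. The purchases $X_t=X(p_t,\theta_t)$ must always satisfy
$$A\sum_{t=1}^TX_t\le C.\tag{1}$$
Truthful reporting is a dominant strategy. Conversely, by the taxation principle, every universally truthful, individually rational mechanism without subsidies has this form with $\mathcal P=[0,\infty]^n$, up to tie-breaking.

A **pricing policy** is an auction in which $p_t$ depends only on $\theta_1,\dots,\theta_{t-1}$ and the seed. In both cases the expected revenue is $\mathrm{Rev}=\sum_t\mathbb E R(p_t)$. Let $V^{\rm auc}$ and $V^{\rm price}$ be the two suprema. The **regret** of a policy is $V^{\rm auc}-\mathrm{Rev}$.

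Throughout, $|\cdot|$ is the Euclidean norm and $T$ is large. Positive constants $K,c$ depend on the instance, including $\rho$ and $b$, but not on $T$. They may change from line to line.

### 2.1 $O(T^{1/6})$ Regret without Non-degeneracy

**A relaxation with kinks.** We linearize the problem at the fluid prices. The value of a demand fluctuation $z$ is then a concave piecewise-linear function $g(z)$. Non-unique bid prices appear as kinks of $g$.

**A smoothed dual certificate.** We bound an auction by charging bid prices that depend on the whole value profile. If they jumped at a kink, one customer could move them substantially, and the bound would be weak. We therefore smooth them over a width $h$.

Smoothing costs $h^2/\sqrt T$. Since a customer's prices cannot depend on her own values, the remaining dependence is worth only $\sqrt T/h$. The two terms balance at $h=T^{1/3}$.

### 2.2 An Auction that Gains $\Omega(T^{1/6})$

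**Blurring prices.** Raise some customers' prices by $\varepsilon$ and lower others' by $\varepsilon$. This costs order $T\varepsilon^2$ in revenue and changes the choices of order $T\varepsilon$ customers.

**Steering sales.** Blur a customer more often when the *other* customers' demand is close to a kink. Customers who push demand away from the kink are then slightly more likely to be blurred. This moves sales toward the kink by order $T\varepsilon/h$.

With $\varepsilon\asymp1/h$, the gain has order $T^{1/3}$. It is available when demand lies within $h$ of the kink, which has probability of order $T^{-1/6}$.

## 3. Policy with $O(T^{1/6})$ Regret

**Assumption 1.** There is a finite $p^*\in\mathcal P$, with $q^*=q(p^*)$, $R^*=R(p^*)$ and $Aq^*\le\rho$, such that:

1. Near $p^*$, the set $\mathcal P$ coincides with $p^*+\mathcal K$ for a polyhedral cone $\mathcal K$. There $q$ agrees with a function that has a Lipschitz Jacobian. Let $J$ be the Jacobian at $p^*$.
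2. Every option, including no purchase, has positive probability at $p^*$.
3. The set of multipliers
$$D=\{\mu\ge0:\ \mu\cdot(\rho-Aq^*)=0,\ \ (\nabla R(p^*)-J^\top A^\top\mu)\cdot u\le0\ \ \forall u\in\mathcal K\}$$
is nonempty. For some $\alpha>0$, every bid-price vector $w\in W:=A^\top D$ and every $p\in\mathcal P$ satisfy
$$\ell_w(p):=R^*-R(p)+w\cdot(q(p)-q^*)\ \ge\ \alpha|q(p)-q^*|^2.\tag{2}$$

Inequality (2) is the Lagrangian form of strong concavity of revenue in the demand rate. It makes $p^*$ fluid-optimal. The multipliers need not be unique or strictly complementary, and the binding constraints may be linearly dependent.

Applying (2) to the closing prices gives $\mu\cdot\rho\le R^*$, so $D$ and $W$ are polytopes. By part 2, the covariance $\Sigma=\mathrm{diag}(q^*)-q^*q^{*\top}$ is positive definite.

**Example 1 (logit).** Let $q_j(p)=e^{v_j-p_j}/(1+\sum_{j'}e^{v_{j'}-p_{j'}})$, generated by the usual Gumbel values. Let the finite vectors of $\mathcal P$ form a nonempty polyhedron defined by nonnegative price floors and any constraints of the form $p_j-p_{j'}\le\text{const}$. Then Assumption 1 holds for every $A$ and every $\rho>0$ (Appendix B).

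The following quantity measures how far a price change alters purchases that different bid prices value differently:
$$\sigma(p)=\max_{w,w'\in W}\mathbb E\big|(w-w')\cdot(X(p,\theta)-X(p^*,\theta))\big|.$$
Call the instance **rigid** if $\sigma(p)\le K\max_{w\in W}\ell_w(p)$ on $\mathcal P$. Instances with a unique bid-price vector are rigid.

**Example 2 (independent demands).** Suppose each customer considers one product and $\mathcal P$ is a product set. Then $\ell_w(p)=\sum_j\ell_{w,j}(p_j)$ with nonnegative terms, and
$$\ell_{w,j}+\ell_{w',j}\ge|\ell_{w,j}-\ell_{w',j}|=|w_j-w'_j|\,|q_j-q_j^*|.$$
Since $\mathbb E|X_j(p,\theta)-X_j(p^*,\theta)|=|q_j-q^*_j|$, the instance is rigid.

### 3.1 Linearized Relaxation

Write $\mathcal K=\{By:y\ge0\}$, and let $I$ be the set of resources with $(Aq^*)_i=\rho_i$. For $z\in\mathbb R^n$ define
$$g(z)=\max\big\{\nabla R(p^*)\cdot By:\ y\ge0,\ A_I(JBy+z)\le\sqrt T\,b_I\big\}=\min_{\mu\in D}\mu\cdot(\sqrt T\,b-Az).\tag{3}$$
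The equality is LP duality. The LP is solvable for every $z$ because $D$ is nonempty and bounded.

Thus $g=\min_{k\le\bar k}g_k$, where $g_k(z)=\sqrt T\mu_k\cdot b-w_k\cdot z$, $\mu_k\in D$ and $w_k=A^\top\mu_k$. We keep only the distinct pieces that are minimal on an open set. By scaling, this list does not depend on $T$. The $w_k$ are distinct, and letting $|z|\to\infty$ shows that their convex hull is $W$.

With $G\sim N(0,\Sigma)$, our reference value is
$$\bar V=TR^*+\mathbb E\,g(\sqrt T\,G)=TR^*+\sqrt T\;\mathbb E\min_{\mu\in D}\mu\cdot(b-AG).$$

For an auction, let $M=\sum_t(X_t-q(p_t))$. Multiplying (1) by $\mu_k$ gives, on every sample path and for every $k$,
$$\sum_tR(p_t)\le TR^*+g_k(M)-\sum_t\ell_{w_k}(p_t).\tag{4}$$
We also write
$$\xi_t=X(p^*,\theta_t)-q^*,\qquad \Delta_t=X_t-q(p_t)-\xi_t.$$
The next two lemmas are proved in Appendix B.

**Lemma 1.** For every $p$, $\ \mathbb P\big(X(p,\theta)\ne X(p^*,\theta)\big)\le n\|q(p)-q^*\|_1$.

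**Lemma 2.** Suppose each $p_t$ depends only on the past and the seed. Whether or not (1) holds,
$$\big|\mathbb E g(M)-\mathbb E g(\sqrt T\,G)\big|\le K\log T+K\sum_t\frac{\mathbb E|q(p_t)-q^*|}{\sqrt{T-t+1}}.$$

**Lemma 3.** $V^{\rm price}\le\bar V+K\log T$.

*Proof.* Use (4) with the piece that attains $g(M)$, and then apply (2) and Lemma 2. Finish with $Kx/\sqrt s-\alpha x^2\le K^2/(4\alpha s)$, summed over $s\le T$. ∎

### 3.2 Bounding Every Auction

Lemma 2 does not apply to auctions, because their prices can depend on later customers. The next lemma replaces it.

**Lemma 4.** $V^{\rm auc}\le\bar V+KT^{1/6}$. If the instance is rigid, then $V^{\rm auc}\le\bar V+K\log T$.

*Proof.* Fix $h\ge1$ and $\tau\in\{0,1\}$. Constants in this proof do not depend on $h$. Define functions of $z$ by
$$\lambda_k=\frac{e^{-g_k/h}}{\sum_le^{-g_l/h}},\qquad \kappa=\sum_{k\ne l}\lambda_k\lambda_l,\qquad \nu_k=(1-\tau\kappa)\lambda_k+\frac{\tau\kappa}{\bar k}.$$
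The $\nu_k$ are probability weights, and $\kappa\in[0,1]$ measures closeness to a kink.

Since $\nabla\lambda_k=h^{-1}\lambda_k\sum_l\lambda_l(w_k-w_l)$, we have $|\nabla\nu_k|\le K\kappa/h$. Moving $z$ by at most $2$ changes each $\lambda_k$, and hence $\kappa$, by a bounded factor. Therefore, for $|z-z'|\le2$,
$$|\nu_k(z')-\nu_k(z)|\le K\kappa(z)/h,\qquad c\,\kappa(z)\le\kappa(z')\le K\kappa(z).\tag{5}$$

Let $S=\sum_t\xi_t$ and $S_{-t}=S-\xi_t$. Average (4) with the weights $\nu_k(S)$ and use $M=S+\sum_t\Delta_t$:
$$\mathrm{Rev}\le TR^*+\mathbb E\sum_k\nu_k(S)g_k(S)+\sum_t\mathrm{Gain}_t,\tag{6}$$
where
$$\mathrm{Gain}_t=-\mathbb E\sum_k\nu_k(S)\big[w_k\cdot\Delta_t+\ell_{w_k}(p_t)\big].$$

*The cost of smoothing.* For $k\ne l$, the variable $x_{kl}=g_k(S)-g_l(S)$ is a constant plus a sum of $T$ bounded IID variables with positive variance. By the Berry–Esseen theorem,
$$\mathbb P(x_{kl}\in[v,v+h])\le Kh/\sqrt T\quad\text{for every }v.\tag{7}$$
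The definition of $\lambda$ gives
$$\kappa(S)\le\sum_{k\ne l}e^{-|x_{kl}|/h},\qquad \sum_k\lambda_k(S)g_k(S)-g(S)\le\sum_{k\ne l}|x_{kl}|e^{-|x_{kl}|/h}.$$
Summing (7) over intervals bounds their expectations by $Kh/\sqrt T$ and $Kh^2/\sqrt T$.

Replacing $\lambda$ by $\nu$ adds at most $K\tau\kappa(S)(\sqrt T+|S|)$. Also $|S|\le K\sqrt{T\log T}$ except with probability $O(T^{-3})$. Lemma 2 with $p_t\equiv p^*$ now gives
$$TR^*+\mathbb E\sum_k\nu_k(S)g_k(S)\le\bar V+K\log T+\frac{Kh^2}{\sqrt T}+K\tau h\sqrt{\log T}.\tag{8}$$

*The gain from one customer.* Condition on $\theta_{-t}$ and the seed. This fixes $p_t$ and $S_{-t}$, and $\Delta_t$ has conditional mean zero. Because the weights sum to one,
$$\mathbb E\sum_k\nu_k(S)\,w_k\cdot\Delta_t=\mathbb E\sum_k\big(\nu_k(S)-\nu_k(S_{-t})\big)(w_k-w_1)\cdot\Delta_t.$$
By (5),
$$\mathrm{Gain}_t\le\mathbb E\Big[\frac Kh\,\kappa(S_{-t})\,\sigma(p_t)-\sum_k\nu_k(S)\ell_{w_k}(p_t)\Big].\tag{9}$$

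In general, take $\tau=0$. Lemma 1 and (2) give $\ell_{w_k}(p)\ge c\,\sigma(p)^2$. Maximizing (9) over $\sigma$ yields
$$\mathrm{Gain}_t\le\frac{K\,\mathbb E\kappa(S_{-t})^2}{h^2}\le\frac K{h\sqrt T}.$$
Hence $\mathrm{Rev}\le\bar V+K(\log T+h^2/\sqrt T+\sqrt T/h)$. Take $h=T^{1/3}$.

In the rigid case, take $\tau=1$. Then $\nu_k(S)\ge c\,\kappa(S_{-t})$ for every $k$. Since $\ell_w$ is affine in $w$, the subtracted term in (9) is at least $c\,\kappa(S_{-t})\sigma(p_t)$. So $\mathrm{Gain}_t\le0$ when $h$ is a large enough constant, and (8) finishes the proof. ∎

**Remark 1 (lotteries).** The first bound used only three facts about the auction:

- $X_t$ is a bounded function of $\theta_t$, selected using the other customers' values.
- Constraint (1) holds.
- Conditionally on the other customers, $\ell_w\ge c\,(\mathbb E|X_t-X(p^*,\theta_t)|)^2$, where $\ell_w$ is computed from the expected payment and allocation.

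It therefore also bounds mechanisms that are truthful in expectation, whenever their menus satisfy the last inequality. In that case $X_t$ is the allocation averaged over the mechanism's coins.

### 3.3 Policy and Regret Analysis

By Lemma A, there is $H\ge1$ such that every optimal solution of (3) at $z$ lies within $H|z-z'|$ of an optimal solution at $z'$.

The policy carries out only the part of its current plan that will remain optimal after any likely future fluctuation. This adapts the thresholding of Bumpensanti and Wang (2020) and the boundary attraction of Jiang et al. (2022) to a general cone.

> **Algorithm 1 (parameter $\Lambda$).**
> 1. Set $s_0=T$, $s_{r+1}=\lceil s_r/2\rceil$ and $L_r=s_r-s_{r+1}$. Let $\bar r$ be the first index with $s_{\bar r}\le\Lambda^2\log T$.
> 2. In round $r=0,\dots,\bar r-1$, let $z_r$ be the sales so far minus $(T-s_r)q^*$. Let $y_r$ be the minimum-norm optimal solution of (3) at $z_r$.
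> 3. Set $\hat y_r=(y_r-H\Lambda\sqrt{s_r})^+$ coordinatewise. Post $p^{(r)}=p^*+B\hat y_r/L_r$ to the next $L_r$ customers.
> 4. Close after the last round. Close earlier, and permanently, if $p^{(r)}\notin\mathcal P$ or some product can no longer be supplied.

The following deterministic lemma is proved in Appendix B.

**Lemma 5.** Let $\sqrt{\log T}\le\Lambda\le\log^4T$, and let $\eta_r$ be any vectors with $|\eta_r|\le\Lambda\sqrt{s_r}/8$. Apply steps 2–3 to the sequence
$$z_0=0,\qquad z_{r+1}=z_r+L_r(q(p^{(r)})-q^*)+\eta_r.$$
Then $p^{(0)}=p^*$, and every round has $p^{(r)}\in\mathcal P$ and $|p^{(r)}-p^*|\le K\Lambda/\sqrt{s_r}$. For $r\le\bar r$, the inventory $C-A((T-s_r)q^*+z_r)$ is at least $\rho s_r/2$. These statements about index $r$ use only $\eta_0,\dots,\eta_{r-1}$. Moreover,
$$\sum_rL_rR(p^{(r)})\ge TR^*+g\Big(\sum_r\eta_r\Big)-K\Lambda^2\log T.$$

**Theorem 1.** Under Assumption 1, Algorithm 1 with $\Lambda=8\sqrt{n\log T}$ has regret $O(T^{1/6})$. If the instance is rigid, its regret is $O(\log^2T)$. In all cases $V^{\rm price}=\bar V+O(\log^2T)$.

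*Proof.* We allow any $\Lambda\in[8\sqrt{n\log T},\log^4T]$, for later use. Let $\eta_r$ be the sum of $X(p^{(r)},\theta_t)-q(p^{(r)})$ over round $r$. Apply Hoeffding's inequality conditionally, round by round. With probability $1-O(T^{-3})$,
$$|\eta_r|\le\sqrt{n s_r\log T}\quad\text{for all }r.\tag{10}$$

On this event Lemma 5 applies. Inventory only decreases and is still large at the end of each round. So the policy does not close early, and $M=\sum_r\eta_r$.

In Lemma 2, each round contributes at most $K\Lambda$ to the sum. The closed final periods contribute at most $K\Lambda\sqrt{\log T}$. Thus
$$\mathbb Eg(M)\ge\mathbb Eg(\sqrt T\,G)-K\Lambda\log T.\tag{11}$$
Off the event (10), revenue is nonnegative and $|g(M)|\le KT$. Hence $\mathrm{Rev}\ge\bar V-K\Lambda^2\log T$. Lemmas 3 and 4 complete the proof. ∎

## 4. Auction with $\Omega(T^{1/6})$ Advantage under Flexibility

**Assumption 2 (flexibility).** There is a direction $u$ such that $p^*\pm\varepsilon u\in\mathcal P$ and $\sigma(p^*+\varepsilon u)\ge c\,\varepsilon$ for all small $\varepsilon>0$.

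**Example 1, continued.** A logit instance is flexible if $W$ is not a single point and $p^*$ is not a vertex of the price polyhedron (Appendix C).

Non-unique bid prices arise naturally when capacity is planned. Suppose $A$ has rank $n$, and $\rho$ maximizes fluid profit at unit capacity costs $\mu>0$. Then every resource binds and $\mu\in D$. If a price constraint is active, choose $\mu'$ so that $-J^\top A^\top\mu'$ is its outward normal. Adding a small positive multiple of $\mu'$ to $\mu$ gives a second multiplier with different bid prices.

### 4.1 Blurring Prices near a Kink

Set $h=T^{1/3}$ and $\varepsilon=a/h$. The small constants $a,\beta\in(0,1]$ will be fixed in Lemma 7.

**Choosing the kink.** Call two pieces of $g$ *adjacent* if at some point they are equal and strictly below all others. A generic segment between the regions of two pieces passes through a chain of adjacent pieces. The maximum defining $\sigma$ is attained at two of the $w_k$.

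By the triangle inequality and Assumption 2, some adjacent pair $k,l$, with $d=w_k-w_l$, therefore satisfies
$$\mathbb E\big(d\cdot(X(p^*+\varepsilon u,\theta)-X(p^*,\theta))\big)^2\ge c\,\varepsilon.\tag{12}$$
Here we may square because the variable takes finitely many values. The pair may depend on $T$, but there are finitely many pairs, so all constants are uniform.

Choose $z^\circ$ and $\delta_0>0$ so that $g=\min(g_k,g_l)$ on the ball $|z/\sqrt T-z^\circ|\le2\delta_0$, with $g_k=g_l$ at its center. On this ball,
$$g(z)=\tfrac12\big(g_k(z)+g_l(z)\big)-\tfrac12|x(z)|,\qquad x(z):=d\cdot(z-\sqrt Tz^\circ).\tag{13}$$

**Three groups of customers.** Use the rounds of Algorithm 1 with $\Lambda=\log^4T$. Let $r^\circ$ be the first index with $s_{r^\circ}\le h^2/\log^4T$. Put $T_1=2\lfloor T/4\rfloor$ and $T_2=T-s_{r^\circ}$.

Only customers $t\le T_1$ may be blurred, and all of them belong to round $0$. For them define
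$$\tilde p_t=p^*+(-1)^t\varepsilon u,\qquad \zeta_t=X(\tilde p_t,\theta_t)-X(p^*,\theta_t).$$
From now on, let
$$S=\sum_{t\le T_2}\xi_t,\qquad Y=\sum_{t\le T_1}\zeta_t,\qquad N=\#\{t\le T_1:\zeta_t\ne0\}.$$

**Blurring weights.** Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put $\psi(z)=\chi(|z/\sqrt T-z^\circ|/\delta_0)$ and
$$\varphi(S,Y,N)=\beta\,\chi\Big(\frac{x(S)}h\Big)\,\psi(S)\,\chi\Big(\frac{|Y|}{h\log T}\Big)\,\chi\Big(\frac N{h^2\log T}\Big).$$
The last two factors serve only to guarantee feasibility.

Let $\varphi_t$ be $\varphi$ evaluated with customer $t$'s contributions to $S,Y,N$ removed. It does not depend on $\theta_t$. Blurring with these weights changes sales by
$$Z=\sum_{t\le T_1}\varphi_t\zeta_t.$$

### 4.2 Rounding and the Gain from Blurring

We round the weights with bounded error on every profile, without letting any customer influence her own prices. The idea of derandomizing such rules comes from Aggarwal et al. (2011). We use the theorem of Beck and Fiala (1981). Both lemmas below are proved in Appendix C.

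**Lemma 6.** There are $\hat\varphi_t\in\{0,1\}$, each depending only on $(\theta_{t'})_{t'\le T_2,\,t'\ne t}$ and vanishing whenever $\varphi_t$ does, with the following properties. With $\hat Z=\sum_t\hat\varphi_t\zeta_t$, every profile satisfies
$$|\hat Z-Z|\le K,\qquad|Z|\le Kh\log T,\qquad\sum_t\hat\varphi_t|\zeta_t|\le Kh^2\log T.$$
Also $\big|\sum_t\mathbb E[\hat\varphi_t-\varphi_t]\,(R(\tilde p_t)-R^*)\big|\le K$.

**Lemma 7.** For sufficiently small constants $a,\beta>0$,
$$\mathbb E\big[g(S+Z)-g(S)\big]+\sum_{t\le T_1}\mathbb E[\varphi_t]\,(R(\tilde p_t)-R^*)\ge c\,T^{1/6}.$$

### 4.3 Auction and Revenue Analysis

> **Algorithm 2 (a deterministic auction).**
> 1. For $t\le T_1$, offer $\tilde p_t$ if $\hat\varphi_t=1$, and $p^*$ otherwise. In either case, *record* the sale as $X(p^*,\theta_t)$.
> 2. For $T_1<t\le T_2$, follow Algorithm 1 using the recorded sales.
> 3. After customer $T_2$, correct the record by adding $\hat Z$, and continue with Algorithm 1.
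> 4. Close permanently if some recorded inventory is below $T^{3/4}$ before a customer $t\le T_1$, or below $h\log^2T$ before a customer $t\le T_2$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 is an auction with revenue at least $\bar V+cT^{1/6}$. Consequently,
$$V^{\rm auc}=\bar V+\Theta(T^{1/6})\qquad\text{and}\qquad V^{\rm auc}-V^{\rm price}=\Theta(T^{1/6}).$$

*Proof.* **Incentives.** Up to time $T_2$, the record before customer $t$ depends only on $\theta_1,\dots,\theta_{t-1}$, and $\hat\varphi_t$ does not depend on $\theta_t$. The correction $\hat Z$ depends only on $\theta_1,\dots,\theta_{T_2}$ and affects only later customers. So no customer influences her own prices.

**Feasibility.** By Lemma 6, true and recorded inventories differ by at most $Kh^2\log T$ during step 1, and by at most $Kh\log T$ during step 2. The thresholds in step 4 exceed these amounts by more than one sale. In step 3 the record is exact. Hence (1) holds on every profile.

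**Revenue.** Compare the auction with a plain run of Algorithm 1 on the same customers, both with $\Lambda=\log^4T$. Let $M$ and $M'$ be the sums of the round noises $\eta_r$ in the plain run and in the auction's record. We exclude $\hat Z$ from $M'$. The two records agree until the correction.

With probability $1-O(T^{-3})$, both runs satisfy (10). Given the past, the sum of the plain run's $\Delta_t$ over round $r$ has variance at most $K\Lambda\sqrt{s_r}$, by Lemmas 1 and 5. Bernstein's inequality then gives $|\sum_{t\le T_2}\Delta_t|\le h/\log T$ with probability $1-O(T^{-3})$.

Let $\mathcal G$ be the intersection of these events. On $\mathcal G$, the noise after $T_2$ is at most $K\sqrt{s_{r^\circ}\log T}$ in each run. Therefore
$$|M-S|+|M'-S|\le Kh/\log T.\tag{14}$$

On $\mathcal G$, Lemma 5 for the plain run shows that step 4 is never triggered. Lemma 5 also applies to the auction, with $\hat Z$ added to $\eta_{r^\circ-1}$, because
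$$|\hat Z|\le Kh\log T\qquad\text{and}\qquad\Lambda\sqrt{s_{r^\circ-1}}\ge h\log^2T.$$
Thus, on $\mathcal G$,
$$\sum_tR(p_t)\ge TR^*+g(M'+\hat Z)+\sum_{t\le T_1}\hat\varphi_t(R(\tilde p_t)-R^*)-K\log^9T.\tag{15}$$

Let $\mathcal E=\{|x(S)|\le2h\}$. As in (7), $\mathbb P(\mathcal E)\le Kh/\sqrt T$. Off $\mathcal E$ every weight vanishes, so $Z=\hat Z=0$ and $M'=M$. Since $g$ is Lipschitz, (14) gives, on $\mathcal G$,
$$g(M'+\hat Z)\ge g(M)+g(S+Z)-g(S)-\frac{Kh}{\log T}\mathbf 1_{\mathcal E}.$$

Take expectations in (15). The complement of $\mathcal G$ contributes $O(1)$. By (11) and Lemmas 6 and 7,
$$\mathrm{Rev}\ge\bar V+cT^{1/6}-KT^{1/6}/\log T-K\log^9T.$$
The remaining claims follow from Lemma 4 and Theorem 1. ∎

### 4.4 A Two-Leg Network with Unrestricted Prices

Customers' incentives can create the relevant price constraint by themselves.

**Example 3 (hidden city).** Product 1 uses leg 1, and product 2 uses legs 1 and 2. Capacities are $(3T/8,\,T/8)$. A customer is equally likely to be:

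- *local*, with $\theta=(v,v)$ and $v$ uniform on $[0,3/2]$; or
- *connecting*, with $\theta=(0,v)$ and $v$ uniform on $[0,1]$.

**Theorem 3.** In Example 3, let $\bar V=9T/32-\sqrt{T/(80\pi)}$.

- (a) Optimal dynamic pricing earns $\bar V+O(\log^2T)$.
- (b) The best individually rational dominant-strategy mechanism earns $\bar V+\Theta(T^{1/6})$. This holds both for deterministic mechanisms and for mechanisms that are truthful in expectation.
- (c) Some individually rational, Bayesian incentive compatible mechanism earns at least $9T/32-O(\log^2T)$.

The proof is in Appendix C. By parts (a) and (c), pricing under substitution has no $o(\sqrt T)$ guarantee against Bayesian mechanisms.

**Remarks.** Assumption 1 does not contain the whole model of Jiang et al. (2022). They allow nonsmooth densities and unsold products, and their constants are uniform over capacities. We do not claim that rigidity and flexibility exhaust all instances, and we do not determine the coefficient of $T^{1/6}$. Algorithm 2 serves to prove a lower bound, and its rounding step is not efficient.

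## References

- Aggarwal, G., Fiat, A., Goldberg, A., Hartline, J., Immorlica, N., Sudan, M. (2011). Derandomization of auctions. *Games and Economic Behavior* 72.
- Alaei, S. (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Computing* 43.
- Beck, J., Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications* 49.
- Besbes, O., Kanoria, Y., Kumar, A. (2022). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.
- Bumpensanti, P., Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.
- Chawla, S., Hartline, J., Malec, D., Sivan, B. (2010). Multi-parameter mechanism design and sequential posted pricing. *STOC*.
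- Chen, Y., Wang, W. (2025). Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.
- Gallego, G., van Ryzin, G. (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45.
- Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62.
- Jiang, J., Ma, W., Zhang, J. (2022). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.
- Li, G., Wang, Z., Zhang, J. (2026). Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.
- Ma, W. (2019). Revenue-optimal deterministic auctions for multiple buyers with ordinal preferences over fixed-price items. arXiv:1909.00425.
- Mangasarian, O., Shiau, T.-H. (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control and Optimization* 25.
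- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- *Optimal multi-item auctions and the cost of dominant strategies* (2026). arXiv:2612.20462.
- Vera, A., Banerjee, S., Gurvich, I. (2021). Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research* 69.
- Wang, Y., Wang, H. (2022). Constant regret re-solving heuristics for price-based revenue management. *Operations Research* 70.
- Wang, Z., Ye, Y. (2016). Hidden-city ticketing: The cause and impact. *Transportation Science* 50.
- Yao, A. (2017). Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. *EC*.
- Zhang, J. (2026a). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.
- Zhang, J. (2026b). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

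## Appendix A. Useful Known Results

**Lemma A (Mangasarian and Shiau 1987).** Fix the matrix and objective of an LP. There is $H$ such that, whenever the LP is solvable for right-hand sides $v$ and $v'$, every optimal solution for $v$ is within $H|v-v'|$ of an optimal solution for $v'$.

**Lemma B (Beck and Fiala 1981).** Suppose every column of a real matrix $Q$ has $\ell_1$-norm at most $L$. Then every vector $\varphi$ with entries in $[0,1]$ has a $0/1$ rounding $\hat\varphi$ that keeps its integral entries and satisfies $\|Q(\hat\varphi-\varphi)\|_\infty\le L$.

We recall the argument for this form. Call a row heavy if its $\ell_1$-weight on the currently fractional entries exceeds $L$. There are fewer heavy rows than fractional entries. So we can move the fractional entries, preserving all heavy rows, until one becomes integral, and then repeat. A row changes by at most $L$ after it stops being heavy.

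**Lemma C (Bentkus 2005, specialized).** Let $S$ be a sum of at most $T$ independent vectors in $\mathbb R^n$, each of norm at most $2$, with $\mathrm{Cov}(S)\succeq cT\,\mathrm{Id}$. Let $S'$ be Gaussian with the same mean and covariance. Then $|\mathbb P(S\in U)-\mathbb P(S'\in U)|\le K/\sqrt T$ for every convex set $U$, where $K$ depends only on $n$ and $c$.

## Appendix B. Missing Proofs for Section 3

**Example 1 satisfies Assumption 1.** The map $q$ is a diffeomorphism from $\mathbb R^n$ onto the open simplex. With $q_0=1-\sum_jq_j$, its inverse is $p_j=v_j-\log(q_j/q_0)$. The price constraints become linear inequalities in $q$, all satisfied at $q=0$.

Revenue equals $\sum_jq_j(v_j-\log(q_j/q_0))$, which has Hessian $\preceq-\mathrm{Id}$. Since $\rho>0$, the fluid feasible set meets the open simplex. The maximizer lies in the open simplex, because revenue has infinite inward slope at $q_j=0$ and tends to $-\infty$ as $q_0\to0$.

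The constraints are linear in $q$, so multipliers exist. They are the same in the price parametrization, because $J$ is invertible. Strong concavity gives (2), including at $q=0$ by continuity. ∎

**Proof of Lemma 1.** Let $\delta_j=p_j-p_j^*\in\mathbb R\cup\{\infty\}$, with $\delta_0=0$. Suppose a customer picks $j$ at $p^*$ and $j'\ne j$ at $p$. One of her two optimality inequalities is strict, by the tie-breaking rule. Hence $\delta_{j'}<\delta_j$.

Consider the sets $U=\{j:\delta_j\ge v\}$, where $v$ ranges over the at most $n$ non-minimal values of $\delta$. Nobody switches into $U$ from outside. So the probability of leaving $U$ equals the drop in its total choice probability, which is at most $\|q(p)-q^*\|_1$. (If $0\in U$, pass to the complement.) Every switching customer leaves one of these sets. ∎

**Proof of Lemma 2.** We use Lindeberg's replacement method. Let $\bar g_s(z)=\mathbb Eg(z+\sqrt s\,G)$. Since $g$ is $K$-Lipschitz and $\Sigma\succ0$, the second derivatives of $\bar g_s$ are at most $K/\sqrt s$ in size. The third derivatives are at most $K/s$.

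Let $M_t$ denote the partial sums of $M$, take $G$ independent of everything, and write $s=T-t+1$. Then
$$\mathbb E\bar g_1(M)-\bar g_{T+1}(0)=\sum_t\mathbb E\big[\bar g_s(M_t)-\bar g_s(M_{t-1}+G)\big].$$

Expand both terms around $M_{t-1}$. The linear terms have mean zero. The conditional covariances differ by at most $K|q(p_t)-q^*|$, because the covariance of a purchase is $\mathrm{diag}(q)-qq^\top$. So term $t$ is at most $K\,\mathbb E|q(p_t)-q^*|/\sqrt s+K/s$ in absolute value.

Finally, $|\bar g_1-g|\le K$ and $|\bar g_{T+1}-\bar g_T|\le K$. ∎

**Proof of Lemma 5.** Define the unplanned change
$$\epsilon_r=z_{r+1}-z_r-JB\hat y_r=\eta_r+L_r\big(q(p^{(r)})-q^*-J(p^{(r)}-p^*)\big).$$
Let $K_1=\sqrt2H(\sqrt{\dim y}+1)$. We show by induction that
$$|y_r|\le K_1\Lambda\sqrt{s_r},\qquad|\epsilon_r|\le\Lambda\sqrt{s_r}/4.$$

The vector $y_0$ is $\sqrt T$ times a fixed vector. So for large $T$ the first bound holds at $r=0$, and $\hat y_0=0$.

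Suppose the first bound holds at some $r<\bar r$. Then $|p^{(r)}-p^*|\le K\Lambda/\sqrt{s_r}\le K/\sqrt{\log T}$, so $p^{(r)}\in\mathcal P$. Smoothness gives
$$|\epsilon_r-\eta_r|\le K\Lambda^2\le\Lambda\sqrt{s_r}/8,$$
which proves the second bound.

The vector $y_r-\hat y_r$ is feasible at $z_r+JB\hat y_r$. It is optimal there, since adding $\hat y_r$ to a better solution would improve on $y_r$. Its coordinates lie in $[0,H\Lambda\sqrt{s_r}]$. Therefore
$$|y_{r+1}|\le|y_r-\hat y_r|+H|\epsilon_r|\le K_1\Lambda\sqrt{s_{r+1}}.$$

*Inventory.* For $i\in I$, feasibility of $y_r$ shows that the inventory is
$$\rho_is_r+\sqrt Tb_i-(Az_r)_i\ \ge\ \rho_is_r+(AJBy_r)_i\ \ge\ \rho_is_r/2.$$
For $i\notin I$, use $|z_r|\le K\Lambda\sqrt T$. The inventory is at least $\rho_is_r+(T-s_r)(\rho-Aq^*)_i-K\Lambda\sqrt T$, which also exceeds $\rho_is_r/2$.

*Revenue.* Let $\bar\epsilon_r=\sum_{r'\ge r}\epsilon_{r'}$. Since $s_{r+1}\le\frac9{16}s_r$, we have $|\bar\epsilon_r|\le\Lambda\sqrt{s_r}$. So some optimal solution $y'$ at $z_r+\bar\epsilon_r$ is within $H\Lambda\sqrt{s_r}$ of $y_r$.

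It follows that $y'\ge\hat y_r$, and $y'-\hat y_r$ is feasible at $z_{r+1}+\bar\epsilon_{r+1}$. Hence
$$g(z_r+\bar\epsilon_r)\le\nabla R(p^*)\cdot B\hat y_r+g(z_{r+1}+\bar\epsilon_{r+1}).$$
Telescope over the $O(\log T)$ rounds, and use
$$L_rR(p^{(r)})\ge L_rR^*+\nabla R(p^*)\cdot B\hat y_r-K\Lambda^2.$$
The three remaining errors are $g(z_{\bar r})\le K|y_{\bar r}|$, the lost revenue $s_{\bar r}R^*$, and $K|\bar\epsilon_0-\sum_r\eta_r|$. Each is at most $K\Lambda^2\log T$. ∎

## Appendix C. Missing Proofs for Section 4

**Flexibility in Example 1.** Take $u\ne0$ with $p^*\pm\varepsilon u\in\mathcal P$, and take $d=w-w'\ne0$ with $w,w'\in W$. Set $u_0=d_0=0$, so that both are nonconstant on $\{0,\dots,n\}$.

The graph joining options with different values of $u$ is connected. So some pair has $u_j>u_{j'}$ and $d_j\ne d_{j'}$. Values have a positive continuous density, so a customer switches from $j$ to $j'$ with probability at least $c\,\varepsilon$. ∎

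**Proof of Lemma 6.** A customer's *pattern* is her triple of choices at $p^*$ and $p^*\pm\varepsilon u$. There are at most $(n+1)^3$ patterns, and $\varphi_t$ is a function of the patterns of the other customers up to $T_2$.

Form a matrix with one column for each pair consisting of $t\le T_1$ and a pattern profile of those other customers. Its rows are of two kinds:

- For each full pattern profile and product $j$, one row has entry $\zeta_{t,j}$ in every column consistent with that profile.
- One extra row has entries $R(\tilde p_t)-R^*$ times the probability of the column's profile.

Each column has $\ell_1$-norm at most $2(n+1)^3+1$. Lemma B gives $\hat\varphi$, the bound on $\hat Z-Z$, and the revenue bound.

If all $\varphi_t$ vanish, the remaining bounds are trivial. Otherwise $|Y|\le h\log T+2$ and $N\le h^2\log T+1$, which bounds $\sum_t\hat\varphi_t|\zeta_t|$. Also $|\varphi_t-\varphi(S,Y,N)|\le K/h$. So $|Z|\le|Y|+KN/h\le Kh\log T$. ∎

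**Proof of Lemma 7.** In this proof $K$ and $c$ do not depend on $a$ or $\beta$. Terms $o(\cdot)$ are taken with $a,\beta$ fixed. Note that $T\varepsilon=ah^2$, $T\varepsilon^2=a^2h$ and $h^2/\sqrt T=T^{1/6}$. Write $x=x(S)$.

*Step 1: moments.* Lemma 1 gives $\mathbb P(\zeta_t\ne0)\le K\varepsilon$. The signs alternate and $T_1$ is even, so first-order terms cancel:
$$\Big|\sum_t\mathbb E\zeta_t\Big|+\Big|\sum_t(R(\tilde p_t)-R^*)\Big|\le Ka^2h.\tag{16}$$
Define
$$\bar Y=\frac{d\cdot Y}h,\qquad\Gamma=-\frac1{h^2}\sum_{t\le T_1}(d\cdot\xi_t)(d\cdot\zeta_t).$$
Let $X_t^*=X(p^*,\theta_t)$. Both $X_t^*$ and $X^*_t+\zeta_t$ lie in $\{0,e_1,\dots,e_n\}$, so
$$2(d\cdot X_t^*)(d\cdot\zeta_t)=\sum_jd_j^2\zeta_{t,j}-(d\cdot\zeta_t)^2.$$
With (12), (16) and independence, this yields
$$\mathbb E\Gamma=\frac1{2h^2}\sum_t\mathbb E(d\cdot\zeta_t)^2+o(1)\ge ca-o(1),\qquad\mathbb E[\bar Y^2+\Gamma^2]\le Ka+o(1).\tag{17}$$

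*Step 2: conditioning.* Let $\mathcal F$ be generated by the $\zeta_t$. A nonzero $\zeta_t$ determines $\xi_t$, so $Y$, $N$ and $\Gamma$ are $\mathcal F$-measurable.

Given $\mathcal F$, the $\xi_t$ are independent. Those not determined have laws within $K\varepsilon$ of their original law in total variation. Hence $\mathbb E[S\mid\mathcal F]$ is a sum of independent bounded centered terms, each with variance at most $K\varepsilon$.

By Bernstein's inequality, with probability $1-O(T^{-3})$,
$$|Y|\le\tfrac14h\log T,\qquad N\le\tfrac14h^2\log T,\qquad|\mathbb E[S\mid\mathcal F]|\le h\log T.$$
Call such outcomes *typical*. The others contribute $o(1)$ below.

For typical outcomes, the last two factors of every $\varphi_t$ equal one. Moreover, $S/\sqrt T$ has conditional mean $o(1)$ and conditional covariance $\Sigma+o(1)$, uniformly.

*Step 3: linear terms.* The law of $S-\xi_t$ does not depend on $t$. So $\mathbb E\varphi_t=\bar\varphi+O(T^{-3})$ for a common number $\bar\varphi\le K\beta h/\sqrt T$. Since $\varphi_t$ is independent of $\zeta_t$, (16) gives
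$$|\mathbb EZ|+\Big|\sum_t\mathbb E[\varphi_t](R(\tilde p_t)-R^*)\Big|\le K\beta a^2T^{1/6}+o(1).\tag{18}$$
If $Z\ne0$, then $S$ and $S+Z$ both lie in the ball of (13), by the factor $\psi$ and Lemma 6. Therefore
$$g(S+Z)-g(S)=-\tfrac12(w_k+w_l)\cdot Z-\tfrac12\big(|x+d\cdot Z|-|x|\big).\tag{19}$$

*Step 4: the drift.* Put $\omega(v)=\beta(\chi(v)\bar Y+\chi'(v)\Gamma)$ and $\bar\omega=\sup|\omega|\le K\beta(|\bar Y|+|\Gamma|)$. For typical outcomes, Taylor expansion gives
$$\varphi_t=\beta\psi(S)\big[\chi(x/h)-\chi'(x/h)\,d\cdot\xi_t/h\big]+O(h^{-2}+T^{-1/2}).$$
Summing over the $N$ switching customers,
$$d\cdot Z=h\,\psi(S)\,\omega(x/h)+o(h).$$
The error vanishes when $|x|>2h$, so its expected size is $o(T^{1/6})$.

For real $v,y$ we have $|v+y|-|v|\le\mathrm{sgn}(v)\,y+2|y|\mathbf 1\{|v|\le|y|\}$. Up to the error above, it follows that
$$|x+d\cdot Z|-|x|\le h\,\psi(S)f(x/h),\tag{20}$$
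where
$$f(v)=\mathrm{sgn}(v)\,\omega(v)+2\bar\omega\,\mathbf 1\{|v|\le\min(\bar\omega,1)\}.$$

The function $f$ is $\mathcal F$-measurable and supported on $[-1,1]$. Its supremum norm and total variation are at most $K(|\bar Y|+|\Gamma|)$. Since $\chi$ is even and $\chi(0)=1$,
$$\int f\le-2\beta\Gamma+4\bar\omega^2.\tag{21}$$

*Step 5: a local limit.* The function $\psi$ is a mixture of indicators of balls. The function $f$ is a signed mixture of indicators of intervals, with total weight at most $K(|\bar Y|+|\Gamma|)$. A ball intersected with a slab is convex.

So, for typical outcomes, Lemma C lets us replace $S$ by a Gaussian in $\mathbb E[\psi(S)f(x/h)\mid\mathcal F]$. The error is at most $K(|\bar Y|+|\Gamma|)/\sqrt T$.

For that Gaussian, consider the density of $x/\sqrt T$ weighted by $\psi$. By Step 2, it converges uniformly to a continuous function. The limit's value $m_0$ at zero is positive and does not depend on $a$ or $\beta$. Changing variables,
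$$\mathbb E[\psi(S)f(x/h)\mid\mathcal F]=\frac h{\sqrt T}\Big(m_0\int f+o(1)(|\bar Y|+|\Gamma|)\Big).$$

Combine this with (17)–(21). The left side of Lemma 7 is at least
$$T^{1/6}\big(c\,\beta a-K\beta^2a-K\beta a^2-o(1)\big).$$
Choose $a$ and $\beta$ so that $K(a+\beta)\le c/2$. ∎

**Proof of Theorem 3.** *Part (a).* Replacing $p_1$ by $\min(p_1,p_2)$ preserves payments and does not increase consumption. So we may take $\mathcal P=\{p_1\le p_2\}$. On this set,
$$q_1=(3/2-p_1)^+/3,\qquad q_2=(1-p_2)^+/2.$$
At $p^*=(3/4,3/4)$ we have $q^*=(1/4,1/8)$ and $R^*=9/32$, and both legs bind. With $\delta=q-q^*$,
$$R=R^*+\delta_2/2-3\delta_1^2-2\delta_2^2,\qquad W=\{(3\lambda/2,\ 1/2-\lambda):0\le\lambda\le1/5\}.$$
Put $\bar p_1=\min(p_1,3/2)$. Then
$$\ell_w=\tfrac\lambda2\big(\min(p_2,1)-\bar p_1\big)+3\delta_1^2+2\delta_2^2.$$
Since $(\bar p_1-1)^+\le(\bar p_1-3/4)^2=9\delta_1^2$,
$$\ell_w(p)\ge\tfrac\lambda2\big(\min(p_2,1)-\min(p_1,1)\big)+2|\delta|^2.\tag{22}$$
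This verifies Assumption 1. Assumption 2 holds with $u=(1,1)$.

The endpoints of $W$ differ by $d=(3/10,-1/5)$, and $d^\top\Sigma d=1/40$. So the Gaussian correction is $-\frac12\sqrt T\,\mathbb E|d\cdot G|=-\sqrt{T/(80\pi)}$. Theorem 1 gives (a).

*Part (b).* Theorem 2 gives the lower bound, with a deterministic mechanism. For the upper bound we check the inequality in Remark 1.

Fix the other customers' reports. Count any ticket given to a local customer as product 1, and ignore product 1 when it is given to a connecting customer. This only lowers consumption.

Call local customers class 1 and connecting customers class 2. By Myerson's one-dimensional characterization, the menu acts on class $j$ as a random price $P_j$ together with a subsidy $U_j\ge0$. A local customer with value $1$ can imitate a connecting customer with value $1$. Hence
$$\mathbb E[\min(P_2,1)-\min(P_1,1)]\ge-U_1.$$

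Inequality (22) holds for every pair of prices when class $j$ is offered only product $j$. The subsidies cost $(U_1+U_2)/2$. So the menu satisfies
$$\ell_w\ge2\,\mathbb E|\delta(P)|^2\ge\big(\mathbb E\|\delta(P)\|_1\big)^2\ge\big(\mathbb E|X_t-X(p^*,\theta_t)|\big)^2,$$
as required.

*Part (c).* Collect sealed reports and process customers in order. When $s$ customers remain, let $z$ be the sales so far minus $(T-s)q^*$, and let $\varepsilon_s=9\sqrt{\log T/s}$. Stop if $s\le\log^2T$ or $3\|z/s\|_\infty>\varepsilon_s$.

Otherwise, a customer who declares class $j$ faces a random price $3/4\pm\varepsilon_s$ for product $j$. Its mean is $3/4+3z_1/s$ for $j=1$, and $3/4+2z_2/s$ for $j=2$. She buys if her reported value exceeds the price.

Expected sales are $q^*-z/s$. So $z/s$ is a martingale until stopping, and each coordinate's increment lies in an interval of length $1/(s-1)$. By Azuma's inequality, the second stopping rule is triggered with probability $O(T^{-8})$. The stopped martingale is bounded and has mean zero. Hence, at every step,
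$$\mathbb E[\mathbf 1\{\text{not stopped}\}\,z/s]=O(T^{-8}).$$

Before stopping, $sq^*-z\ge1$ coordinatewise, so total sales never exceed $Tq^*$. Each processed customer yields conditional expected revenue at least $R^*-z_2/(2s)-K\varepsilon_s^2$. Total revenue is therefore at least $9T/32-K\log^2T$.

It remains to check incentives. Given the declared class, reporting the true value is optimal. A connecting customer gains nothing from product 1. For each customer, the unconditional laws of the two classes' prices differ by $O(T^{-7})$ in total variation. So a local customer with value $v$ gains at most $KvT^{-7}$ by declaring the other class.

To remove this gain, run a lottery instead with probability $1/T$. It picks one customer uniformly and gives her product 1 for free if she declared herself local. This adds $v/T^2$ to a local customer's payoff from declaring her true class, and costs $O(1)$ in revenue. The resulting mechanism is Bayesian incentive compatible and individually rational. ∎
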